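# SPURIOUS KNOTS IN BAYESIAN MIXTURES OF TRIANGULAR AND UNIFORM DISTRIBUTIONS, WITH APPLICATION TO GOODNESS-OF-FIT TESTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of uniform or triangular distributions with a free partition and free weights are the Bayesian change-point and broken-line models for a density on $[0,1]$. The posterior distribution of the partition is described, for a class of standard priors, when the true density is smooth and positive and its first (respectively second) derivative has no zero. The posterior becomes certain of the position of almost every knot, to within a vanishing fraction of the knot spacing. Yet the knots obtained from an independent sample fall uniformly between these positions. The number of knots and the log Bayes factor in favour of a true parametric family are found with exact constants. Certainty about spurious knots is also proved for splines of any order, under any prior whose posterior uses fewer knots than the minimax order and attains the corresponding approximation rate.

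*Key words and phrases.* Bayesian nonparametrics, change points, free-knot splines, goodness-of-fit, reproducibility.

## 1. Introduction

Priors on piecewise polynomials with random knots have been used for change-point analysis and curve estimation by Barry and Hartigan (1992), Green (1995) and DiMatteo *et al.* (2001). For densities on $[0,1]$, Perron and Mengersen (2001) proposed mixtures of triangular distributions. McVinish, Rousseau and Mengersen (2005) obtained rates of convergence for these mixtures when either the weights or the partition is free. They also showed that a curved density cannot be approximated quickly on a fixed partition, and deduced that the Bayes factor is consistent. These results concern the density. They leave open what the posterior says about the partition, which in a change-point analysis is the object of interest.

For $k\ge1$, let $\mathbf x$ be a partition $0=x_0<x_1<\dots<x_k=1$, with cell lengths $d_i=x_i-x_{i-1}$. We consider the mixtures
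$$p=\sum_{i=1}^{k+m-1}w_ih_i,\qquad w_i\ge0,\quad\sum_i w_i=1,$$
in two cases.

- $m=1$: the $h_i$ are the uniform densities on the cells.
- $m=2$: the $h_i$ are the triangular densities with mode at a point of $\mathbf x$ and support the adjacent cells.

Both $\mathbf x$ and $\mathbf w$ are unknown. The inner points of $\mathbf x$ are the *knots*.

If the true density is smooth, no point is a change point. One might then expect the posterior probability of a knot to be spread smoothly over $[0,1]$, so that a sharp peak would indicate a real feature. We prove that this is false. For the priors of Section 3, and a positive true density in $C^{m+1}$ whose $m$th derivative has no zero, the following hold.

- The number of knots is asymptotic to an explicit $K\asymp(n/\log n)^{1/(2m+1)}$. On a suitable scale they are equally spaced, with mean relative error $(\log n)^{-1/3+o(1)}$ (Theorem 3.2).
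- There are $(1-o(1))K$ disjoint intervals, of total length tending to zero, each of which contains a knot with posterior probability tending to one (Corollary 3.4).
- The knots obtained from an independent sample are asymptotically uniformly distributed within the cells obtained from the first (Theorem 3.3).

Two analysts with the same prior and samples from the same density thus both become certain of the change points, and disagree about almost all of them.

Rates for the function under random-knot priors are given by Belitser and Serra (2014) and Simensen *et al.* (2025). He *et al.* (2024) study inference on knots that are really present. When a single split is fitted to a smooth curve, it estimates a deterministic best split (Banerjee and McKeague (2007)); Corollary 3.4 shows that here the knots have no deterministic targets. Overconfident and irreproducible choices among finitely many equally wrong models are described by Yang and Zhu (2018) and Huggins and Miller (2023). In our setting the posterior is consistent, and the choice is among a continuum of partitions of growing dimension. Rousseau and Szabó (2020) showed that the logarithmic penalty in the marginal likelihood makes the bias dominate under sieve priors. This imbalance drives our results.

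Section 2 proves certainty about the knots for general priors. Section 3 reduces the posterior to a variational problem driven by white noise. That problem resembles the pinned chain of Fukuyama and Lee (1978), and we treat it by the comparison of elastic cost and random gain due to Imry and Ma (1975). Rigorous arguments of this kind in other models, based on shifting the noise, are given by Aizenman and Wehr (1990) and Dembin *et al.* (2024). Section 4 concerns the Bayes factor.

## 2. Certainty about the knots - general priors

The observations $Y^n=(Y_1,\dots,Y_n)$ are independent with distribution $P_0$ and density $p_0$, which is bounded away from zero and infinity. Their empirical measure is $\mathbb P_n$. The prior is $\Pi$, and the posterior is assumed to be well defined almost surely. We write $E^\pi[\cdot\mid Y^n]$ for the posterior expectation, $\hat p_n=E^\pi[p\mid Y^n]$, and $h(p,q)=\|\sqrt p-\sqrt q\|_2$.

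The positive constants $c,C$ may change from line to line and do not depend on $n$. Probability statements about posterior draws refer to the joint law of the sample and the draws. *With high probability* means with probability tending to one.

The first lemma uses the one-observation updating formula that underlies Bayesian cross-validation; see Watanabe (2010).

**Lemma 2.1.** *For any prior and any jointly measurable $g_p(y)$ with values in $[-1,1]$,*
$$E_0\int \mathrm{Cov}\big(g_p(y),p(y)\mid Y^n\big)\frac{p_0(y)}{\hat p_n(y)}\,dy\le E_0E^\pi[(\mathbb P_{n+1}-P_0)g_p\mid Y^{n+1}]+10\,E_0E^\pi[h^2(p,p_0)\mid Y^n].$$

*Proof.* The posterior given $(Y^n,y)$ has density $p(y)/\hat p_n(y)$ with respect to the posterior given $Y^n$. By symmetry in the observations,
$$E_0E^\pi[\mathbb P_{n+1}g_p\mid Y^{n+1}]=E_0E^\pi[g_p(Y_{n+1})\mid Y^{n+1}]=E_0\int E^\pi[g_p(y)p(y)\mid Y^n]\frac{p_0(y)}{\hat p_n(y)}\,dy .$$
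This is the left side of the lemma plus $E_0E^\pi[P_0g_p\mid Y^n]$. Since $\int(p-\hat p_n)=0$, we also have
$$E_0E^\pi[P_0g_p\mid Y^{n+1}]-E_0E^\pi[P_0g_p\mid Y^n]=E_0E^\pi\Big[P_0g_p\int\frac{(p-\hat p_n)(p_0-\hat p_n)}{\hat p_n}\,\Big|\,Y^n\Big].$$
Put $e(y)=E^\pi[(\sqrt{p(y)}-\sqrt{p_0(y)})^2\mid Y^n]$. By convexity $(\sqrt{\hat p_n}-\sqrt{p_0})^2\le e$, so $|p_0-\hat p_n|\le2\sqrt{e\hat p_n}+e$. The Cauchy–Schwarz inequality gives $E^\pi[|p-\hat p_n|\mid Y^n]\le4\sqrt{e\hat p_n}$, and this expectation is also at most $2\hat p_n$. The last display is therefore at most $10E_0\int e$. □

**Theorem 2.2.** *Let $m\ge1$ be any integer. Let $\Pi$ be any prior on densities that are piecewise polynomial of degree less than $m$, with $k$ pieces. Assume that $p_0$ has a continuous non-zero $m$th derivative on some interval. Assume also that, for some $M$ and some $k_n\to\infty$ with $k_{n+1}/k_n\to1$ and $k_n=o(n^{1/(2m+1)})$,*
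$$E_0\Pi\big(k>k_n\ \text{ or }\ h(p,p_0)>Mk_n^{-m}\mid Y^n\big)=o(k_n^{-2m}).\tag{2.1}$$
*Then:*

(i) *Two independent draws $p,p'$ from the same posterior satisfy $E\|p-p'\|_1=o(k_n^{-m})$.*

(ii) *There are $c>0$ and $\eta_n\to0$ such that, with high probability, one can find at least $ck_n$ disjoint intervals of length at most $\eta_n/k_n$, each containing a knot with posterior probability at least $1-\eta_n$.*

*Proof.* (i) Put $\epsilon=k_n^{-m}$, so that $\sqrt{k_n/n}=o(\epsilon)$. Fix $T$, let $\tau=T\epsilon$, and let $g_p$ be $(p-p_0)/\tau$ truncated to $[-1,1]$. Then
$$g_p=-1+\int_{-1}^11\{p-s\tau>p_0\}\,ds.$$

The sets $\{f>p_0\}$, where $f$ has at most $j$ polynomial pieces of degree less than $m$, have VC dimension less than $(m+1)j$. Indeed, divide $(m+1)j$ points into $j$ consecutive groups of $m+1$. On a group contained in one piece, the $m$th divided difference of $f-p_0$ does not depend on $f$, so one of the two alternating patterns is impossible. Producing the impossible pattern in every group would need $j$ knots.

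For a class of VC dimension $V$, $E_0\sup|\mathbb P_n-P_0|\le C\sqrt{V/n}$ (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1). By (2.1), the right side of Lemma 2.1 is therefore $O(\sqrt{k_n/n}+\epsilon^2)=o(\epsilon)$.

Since $g_p(y)$ is a nondecreasing, $\tau^{-1}$-Lipschitz function of $p(y)$, the covariance in Lemma 2.1 is at least $\tau\,\mathrm{Var}(g_p(y)\mid Y^n)$. The set $\{\hat p_n>4p_0\}$ has expected Lebesgue measure $O(\epsilon^2)$. Hence $E\int(g_p-g_{p'})^2\to0$. Moreover $\int(|p-p_0|-\tau)_+\le Ch^2(p,p_0)/\tau$. It follows that $E\|p-p'\|_1\le o(\epsilon)+C\epsilon/T$, and $T$ is arbitrary.

(ii) With high probability $\|\hat p_n-p_0\|_1\le3M\epsilon$. Take an interval on which $|p_0^{(m)}|\ge c_0>0$, and cut it into windows $[y,y+(m+1)u]$ with $u=A/k_n$. On at least half of them $\int|\hat p_n-p_0|\le Cu\epsilon$. Let $D_u^m$ denote the $m$th forward difference with step $u$. If the constant $A$ is large, each of these windows satisfies
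$$\int_y^{y+u}|D_u^m\hat p_n|\ge c_0u^{m+1}-2^mCu\epsilon\ge c_0u^{m+1}/2 .$$
For an integer $N$, the operator $D_u^m$ is a sum of $N^m$ translates of $D^m_{u/N}$. The window therefore contains an interval $J=[z,z+(m+1)u/N]$ with
$$\int_z^{z+u/N}|D^m_{u/N}\hat p_n|\ge c_0(u/N)^{m+1}/2 .$$
If $p$ has no knot in $J$, its own difference vanishes, so $\int_J|p-\hat p_n|\ge c(u/N)^{m+1}$. Summing over the windows,
$$\sum_J\Pi(\text{no knot in }J\mid Y^n)\le CN^{m+1}k_n\,\epsilon^{-1}E^\pi[\|p-\hat p_n\|_1\mid Y^n].$$
By (i) and Jensen's inequality, this is $o_P(k_n)$ if $N\to\infty$ slowly enough. Discarding $o_P(k_n)$ of the intervals gives (ii). □

## 3. Free partition and free weights

From now on $m\in\{1,2\}$, and the prior on the mixtures of Section 1 satisfies the following assumptions.

- For some $\gamma\ge0$ and all $k\ge1$, $|\log\pi(k)+\gamma k\log k|\le Ck$ and $\pi(k)\le Ce^{-ck}$.
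- Given $k$, the pair $(\mathbf d,\mathbf w)$ has a density with respect to the uniform distribution on the product of the two simplices. This density lies between $(cu)^{Ck}$ and $C^k$, where $u$ is the smallest of the numbers $kd_i$ and $kw_i$.

For example, $k$ may be geometric ($\gamma=0$) or Poisson ($\gamma=1$), and $\mathbf d,\mathbf w$ may be independent symmetric Dirichlet vectors with fixed parameters at least one. This includes uniformly distributed knots and the knot prior of Green (1995).

Let $p_0\in C^m[0,1]$ with $p_0^{(m)}\not\equiv0$. Put $\kappa_1=1/12$, $\kappa_2=1/720$ and
$$\phi=\Big\{\kappa_m\frac{(p_0^{(m)})^2}{p_0}\Big\}^{\frac1{2m+1}},\qquad I_0=\int_0^1\phi,\qquad K=\Big\lceil I_0\Big\{\frac{m(2m+1)\,n}{(m+\gamma)\log n}\Big\}^{\frac1{2m+1}}\Big\rceil .$$
The function $\phi/I_0$ is a weighted form of the optimal knot density of Barrow and Smith (1978). Further, put
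$$\Phi(x)=\frac K{I_0}\int_0^x\phi,\qquad\epsilon=K^{-m},\qquad L=\log\log n,\qquad\Lambda=mn(I_0/K)^{2m+1}.$$
Then
$$\Lambda=\frac{m+\gamma}{2m+1}\log n+O\Big(\frac{\log n}K\Big)=(m+\gamma)\log K+O(L),\qquad n\epsilon^2\asymp K\Lambda .\tag{3.1}$$

**Lemma 3.1.** *For some $M$, $E_0\Pi(k>MK\text{ or }h(p,p_0)>M\epsilon\mid Y^n)\le Ce^{-cK\Lambda}$.*

The proof is in Appendix 1. Theorem 2.2 therefore applies to these priors at every positive $C^m$ density that is not a polynomial of degree less than $m$. The sharper results need the following condition.

**(A)** $p_0\in C^{m+1}[0,1]$ is positive, and $p_0^{(m)}$ has no zero in $[0,1]$.

For example, (A) holds for both values of $m$ when $p_0(x)\propto e^{\theta x}$ with $\theta\ne0$.

**Theorem 3.2.** *Assume* (A) *and the conditions on the prior above. Let $\mathbf x$ be a posterior draw and $\delta_i=\Phi(x_i)-\Phi(x_{i-1})$. With high probability,*
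$$cL^{-3}(\log n)^{-1/3}\le\frac1K\sum_{i=1}^k|\delta_i-1|\le CL(\log n)^{-1/3}.$$
*In particular $k/K\to1$ in probability.*

To compare two partitions, define the *offset* of $x_i$ in $\mathbf x'$ as
$$\frac{x_i-x'_{j-1}}{x'_j-x'_{j-1}},\qquad\text{where } x'_{j-1}\le x_i<x'_j .$$
We regard it as a point of the circle $\mathbb R/\mathbb Z$. Let $\nu(\mathbf x,\mathbf x')$ be the empirical distribution of the offsets of $x_0,\dots,x_{k-1}$. The following is the main result.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, the following limits hold weakly, in probability.*

(i) *If $\mathbf x,\mathbf x'$ are independent draws from the same posterior, then $\nu(\mathbf x,\mathbf x')$ converges to the point mass at $0$.*

(ii) *If $\mathbf x,\mathbf x'$ are drawn from the posteriors of two independent samples of size $n$ from $p_0$, then $\nu(\mathbf x,\mathbf x')$ converges to the uniform distribution.*

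**Corollary 3.4.** *Under the assumptions of Theorem 3.2:*

(i) *There is $\eta_n\to0$ such that, with high probability, one can find at least $(1-\eta_n)K$ disjoint intervals of length at most $\eta_n/K$, each containing a knot with posterior probability at least $1-\eta_n$.*

(ii) *Take any $O(K)$ disjoint intervals of length $o(1/K)$, chosen independently of the sample. The expected number of them that contain a knot of a posterior draw is $o(K)$.*

### 3.1. Reduction to a variational problem

We pass to the partition $\mathbf t=\Phi(\mathbf x)$ of $[0,K]$, whose cell lengths are the $\delta_i$. The norm and inner product of $L_2[0,K]$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $\Theta_{\mathbf t}$ be the piecewise linear function with $\Theta_{\mathbf t}(t_i)=i$, and put
$$V(\mathbf t)=\sum_i|\delta_i-1|=\int_0^K|\Theta_{\mathbf t}'-1| .$$

Let $b$ be the 1-periodic function given on $[0,1)$ by $\sqrt{12}\,(u-\frac12)$ if $m=1$, and by $\sqrt{180}\,(u^2-u+\frac16)$ if $m=2$. On $[0,1]$ it has unit norm and is orthogonal to the polynomials of degree less than $m$. Define $\rho_{\mathbf t}=\delta_i^m\,b(\Theta_{\mathbf t})$ on the $i$th cell.

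If $m=1$, let $\xi_{\mathbf t}=0$. If $m=2$, let $\xi_{\mathbf t}$ be the function of least norm that is affine on each cell and makes $\rho_{\mathbf t}+\xi_{\mathbf t}$ continuous. The error in approximating $p_0$ on $\mathbf x$ is essentially
$$r_{\mathbf t}=a\cdot(\rho_{\mathbf t}+\xi_{\mathbf t})\circ\Phi,\qquad a=-\sqrt{\kappa_m}\,p_0^{(m)}/(\Phi')^m .$$
Note that $|a|\asymp\epsilon$ and $na^2/p_0=\Lambda\Phi'/m$.

The *excess cost* of $\mathbf t$ is
$$\mathcal E(\mathbf t)=k+\frac{\|\rho_{\mathbf t}+\xi_{\mathbf t}\|^2}{2m}-\frac{2m+1}{2m}K=\sum_iG(\delta_i)+\frac{\|\xi_{\mathbf t}\|^2}{2m},\tag{3.2}$$
where
$$G(\delta)=\frac{\delta^{2m+1}-(2m+1)\delta+2m}{2m}\asymp(\delta-1)^2(1+\delta)^{2m-1}.$$
Let $\mathcal T(\sigma)=\{\mathbf t:\mathcal E(\mathbf t)\le\sigma^2K\}$. For fixed $M$, every $\mathbf t\in\mathcal T(M)$ satisfies
$$\sum_i(1+\delta_i)^{2m+1}\le CK,\qquad|k-K|\le V(\mathbf t)\le C\sqrt{K\mathcal E(\mathbf t)},\qquad\|\rho_{\mathbf t}-b(\Theta_{\mathbf t})\|^2\le C\mathcal E(\mathbf t).\tag{3.3}$$

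For a standard Brownian motion $W$ on $[0,K]$, write $W(f)=\int f\,dW$, and put
$$H(\mathbf t)=\sqrt{\Lambda/m}\;W(\rho_{\mathbf t})-\Lambda\,\mathcal E(\mathbf t),\qquad\Delta(\mathbf t)=\sqrt{K\Lambda L\,\mathcal E(\mathbf t)}+KL .$$
Finally, let
$$\mathcal L_n(p)=\sum_{j=1}^n\log\frac p{p_0}(Y_j),\qquad Z_n=\int e^{\mathcal L_n(p)}\,d\Pi(p),\qquad S_n=\log Z_n+\frac{2m+1}{2m}K\Lambda .$$

**Proposition 3.5.** *Assume* (A) *and let $M$ be large. For each $n$, the sample and $W$ can be defined on one probability space so that, with high probability:*

(a) *$S_n\ge H(\mathbf t)-C\Delta(\mathbf t)$ for all $\mathbf t\in\mathcal T(M)$.*

(b) *A posterior draw $p$ has $\mathbf t\in\mathcal T(M)$ and satisfies*
$$S_n\le H(\mathbf t)+C\Delta(\mathbf t)-\sqrt{nK}\,\|p-p_0-r_{\mathbf t}\|_1 .$$

**Lemma 3.6.** *For each fixed $M$, with high probability:*

(a) *$|W(f)|\le C\sqrt{KL}\,\|f\|+CK/\Lambda$ for all piecewise quadratic $f$ with at most $MK$ pieces and total variation at most $MK$.*

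(b) *$|W(\rho_{\mathbf t})|\le CKL^{3/2}\{V(\mathbf t)/K+\mathcal E(\mathbf t)/K+1/\Lambda\}^{1/2}$ for all $\mathbf t\in\mathcal T(M)$.*

These are proved in Appendices 4 and 2, respectively.

### 3.2. Deforming the partition

The next result says that partitions aligned with a fixed reference partition can be improved by sliding their knots in long blocks. It uses the Gaussian concentration inequality (Boucheron *et al.* (2013), Chapter 5): if $F=\sup_j\{W(f_j)-c_j\}$ is finite and $\|f_j\|\le B$, then
$$\log Ee^{\lambda(F-EF)}\le\lambda^2B^2/2\qquad\text{for all real }\lambda.\tag{3.4}$$
In particular, the supremum of $H$ over any deterministic subset of $\mathcal T(M)$ is within $K$ of its mean with high probability.

**Proposition 3.7.** *Fix an integer $l\ge1$ and $\beta>0$. Let $0\le\sigma\to0$, $\mathbf y\in\mathcal T(\sigma)$ and $\alpha\in\mathbb R$. Let $A\subset\mathcal T(\sigma)$ be a non-empty deterministic set on which*
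$$\langle\rho_{\mathbf t},\cos(2\pi l\Theta_{\mathbf y}+\alpha)\rangle\ge\beta K .$$
*Let $N$ be an integer such that $R=K/N\in[\Lambda^{1/3},\Lambda]$. Then, for large $n$, with constants depending only on $l$ and $\beta$,*
$$E\sup_{\mathcal T(C\sigma+C/R)}H\ \ge\ E\sup_AH+cK\sqrt{\Lambda/R}-CK\Lambda\Big(\frac\sigma R+\frac1{R^2}\Big).$$

*Proof.* Cut $[0,K]$ into $N$ blocks of length $R$. Let $\chi(u)=\min\{1,u/\vartheta,(1-u)/\vartheta\}$, where $\vartheta$ is a small constant chosen below. For $s\in\{-1,1\}^N$, define on the $j$th block
$$\varphi_s(t)=t+\frac{s_j}{4l}\,\chi(t/R-j+1).$$
This maps each block onto itself, and $\varphi_s'=1+O(1/R)$. Put $\mathbf t^s=\varphi_s(\mathbf t)$.

*The cost.* Each $\delta_i$ is multiplied by $1+O(1/R)$. Hence $G(\delta_i)$ increases by at most
$$CR^{-1}|\delta_i-1|(1+\delta_i)^{2m}+CR^{-2}\delta_i^{2m+1}.$$
For $m=2$, a competitor for $\xi_{\mathbf t^s}$ is obtained by keeping the values of $\rho_{\mathbf t}+\xi_{\mathbf t}$ at the knots. On the $i$th cell it equals $\xi_{\mathbf t}$, transported affinely, plus a constant of order $\delta_i^2/R$. Thus $\|\xi_{\mathbf t^s}\|\le\|\xi_{\mathbf t}\|+C\sqrt K/R$. By the Cauchy–Schwarz inequality and (3.3),
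$$\mathcal E(\mathbf t^s)\le\mathcal E(\mathbf t)+CK(\sigma/R+R^{-2}),\qquad\mathbf t\in A.$$
In particular $\mathbf t^s\in\mathcal T':=\mathcal T(C\sigma+C/R)$. On $\mathcal T'$ we have $\|\rho_{\mathbf t}\|\le2\sqrt K$ for large $n$.

*The noise.* Define the unitary map $U_s$ by $(U_sf)(\varphi_s(t))\sqrt{\varphi_s'(t)}=f(t)$. For $t$ in the $i$th cell, the values of $\rho_{\mathbf t^s}$ and $U_s\rho_{\mathbf t}$ at $\varphi_s(t)$ are both within $C\delta_i^m/R$ of $\rho_{\mathbf t}(t)$. Hence
$$\|\rho_{\mathbf t^s}-U_s\rho_{\mathbf t}\|\le C\sqrt K/R.\tag{3.5}$$
This difference is piecewise quadratic, and both its number of pieces and its total variation are $O(K)$. By Lemma 3.6(a) and (3.4),
$$E\sup_A|W(\rho_{\mathbf t^s}-U_s\rho_{\mathbf t})|\le CK(\sqrt L/R+1/\Lambda)=o(K/\sqrt R).$$
The processes $W(U_sf)$ and $W(f)$ have the same law. With $\Gamma=K\sqrt{\Lambda/(mR)}$, we obtain, uniformly in $s$,
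$$E\sup_{\mathbf t\in A}H(\mathbf t^s)\ge E\sup_AH-CK\Lambda(\sigma/R+R^{-2})-o(\Gamma).\tag{3.6}$$

*The gain.* Let $e_j$ equal $R^{-1/2}\sin(2\pi l\Theta_{\mathbf y}+\alpha)$ on the $j$th block and zero elsewhere. These functions are orthogonal and have norm at most one. Put $e_s=\sum_js_je_j$.

Where $\chi=1$, we have $\Theta_{\mathbf y}(\varphi_s(t))=\Theta_{\mathbf y}(t)+s_j/(4l)$ up to an error whose $L_1$ norm is at most $2V(\mathbf y)=o(K)$. Since $s_j\sin(u+s_j\pi/2)=\cos u$,
$$\|\sqrt R\,U_s^{-1}e_s-\cos(2\pi l\Theta_{\mathbf y}+\alpha)\|^2\le10\,\vartheta K+o(K).$$
Choose $\vartheta$ small in terms of $\beta$. Then (3.5) gives, for large $n$,
$$\langle\rho_{\mathbf t^s},e_s\rangle\ge\beta K/(2\sqrt R),\qquad\mathbf t\in A.\tag{3.7}$$

Let $F=\sup_{\mathcal T'}H$. Let $Q$ be the law of $W$ after adding the drift $\lambda e_s(t)\,dt$, where $s$ is uniformly distributed and independent of $W$. By (3.7),
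$$E_QF\ge\min_sE\sup_{\mathbf t\in A}H(\mathbf t^s)+\lambda\beta\Gamma/2 .$$
On the other hand, $Q$ is close to Wiener measure, by a calculation familiar from minimax testing (Ingster and Suslina (2003)). The second moment of its density is $\prod_j\cosh(\lambda^2\|e_j\|^2)$, so its Kullback–Leibler divergence is at most $N\lambda^4/2$. The entropy inequality and (3.4), with $B=2\sqrt{K\Lambda/m}$, give
$$E_QF\le EF+B\sqrt{N\lambda^4}=EF+2\lambda^2\Gamma .$$
Taking $\lambda=\beta/8$ leaves a net gain of $\beta^2\Gamma/32$. Together with (3.6), this proves the result. □

### 3.3. Proofs of the main results

*Proof of Theorem 3.2.* Let $\mathbf y$ be the partition of $[0,K]$ by the integers. Then $\mathcal E(\mathbf y)=0$ and $EH(\mathbf y)=0$. The coefficients $b_l=\int_0^1b(u)e^{2\pi ilu}du$, $l\ge1$, are non-zero multiples of $l^{-m}$. Proposition 3.7 therefore applies with $A=\{\mathbf y\}$, $l=1$, $\sigma=0$ and suitable $\alpha$ and $\beta$.

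Take $R\sim T\Lambda^{1/3}$, with $T$ a large constant. The gain, of order $T^{-1/2}K\Lambda^{1/3}$, then dominates the cost, of order $T^{-2}K\Lambda^{1/3}$. On $\mathcal T(C/R)$ we have $\Delta=o(K\Lambda^{1/3})$. By (3.4) and Proposition 3.5(a), $S_n\ge cK\Lambda^{1/3}$ with high probability.

For a posterior draw, put $e=\mathcal E(\mathbf t)/K$, $v=V(\mathbf t)/K$ and $s=v+e+1/\Lambda$. Proposition 3.5(b) and Lemma 3.6(b) give, with high probability,
$$c\Lambda^{1/3}\le S_n/K\le CL^{3/2}\sqrt{\Lambda s}-\Lambda e .$$
Hence $s\ge cL^{-3}\Lambda^{-1/3}$. The term $1/\Lambda$ in $s$ is thus negligible, and (3.3) gives $s\le C\sqrt e$. Therefore $\Lambda e\le CL^{3/2}\Lambda^{1/2}e^{1/4}$, and it follows that
$$e\le CL^2\Lambda^{-2/3},\qquad cK\Lambda^{1/3}\le S_n\le CKL^2\Lambda^{1/3}.\tag{3.8}$$
The bounds on $v$ follow from $v\le C\sqrt e$ and $v=s-e-1/\Lambda$. □

*Proof of Theorem 3.3.* Put $\sigma=L^2\Lambda^{-1/3}$. By (3.8), both draws lie in $\mathcal T(\sigma)$ with high probability. The largest cell of $\mathbf x'$ then has length $o(1)$, so offsets change by $o(1)$ uniformly when computed on the scale $\Phi$. We may thus take $\nu$ to be the empirical distribution of $\Theta_{\mathbf t'}(t_{i-1})$ modulo one, $1\le i\le k$.

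Let $f_1,f_2$ be 1-periodic, with bounded variation over a period. We claim that, uniformly over $\mathbf t,\mathbf t'\in\mathcal T(\sigma)$,
$$\frac1K\int_0^Kf_1(\Theta_{\mathbf t})f_2(\Theta_{\mathbf t'})=\int\!\!\int_0^1f_1(u)f_2(u+s)\,du\,\nu(ds)+o(1).\tag{3.9}$$
On the $i$th cell substitute $t=t_{i-1}+\delta_iu$. Then $\Theta_{\mathbf t'}(t)$ differs from $\Theta_{\mathbf t'}(t_{i-1})+u$ by at most
$$D_i=|\delta_i-1|+\int_{t_{i-1}}^{t_i}|\Theta_{\mathbf t'}'-1| .$$
The integral over the cell is therefore $\int_0^1f_1(u)f_2(u+\Theta_{\mathbf t'}(t_{i-1}))\,du+O(D_i)$. Since $\sum_iD_i=V(\mathbf t)+V(\mathbf t')=o(K)$ and $k/K\to1$, (3.9) follows.

(i) The two parts of Proposition 3.5 give $\|p-p_0-r_{\mathbf t}\|_1\le C\Delta(\mathbf t)/\sqrt{nK}=o(\epsilon)$. By (3.2) and (3.3),
$$\|p-p_0-a\,b(\Theta_{\mathbf t}\circ\Phi)\|_1=o(\epsilon),$$
and likewise for $p'$. By Theorem 2.2(i), $\|p-p'\|_1=o_P(\epsilon)$. Hence $K^{-1}\int|b(\Theta_{\mathbf t})-b(\Theta_{\mathbf t'})|\to0$, and so $K^{-1}\int b(\Theta_{\mathbf t})b(\Theta_{\mathbf t'})\to1$, in probability. The function $s\mapsto\int_0^1b(u)b(u+s)\,du$ is continuous on the circle and is less than one except at $s=0$. The assertion follows from (3.9).

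(ii) It suffices to show that $\hat\nu_l=\int e^{2\pi ils}\nu(ds)\to0$ in probability for each $l\ge1$. After conditioning on the second sample and its draw, it is enough to do so when $\mathbf t'$ is an arbitrary deterministic sequence $\mathbf y\in\mathcal T(\sigma)$. By (3.3) and (3.9),
$$\frac1K\int_0^K\rho_{\mathbf t}\,e^{2\pi il\Theta_{\mathbf y}}=b_l\hat\nu_l+o(1).$$
For fixed $\eta>0$, the set $\{\mathbf t\in\mathcal T(\sigma):|\hat\nu_l|>\eta\}$ is therefore covered by at most four sets $A$ as in Proposition 3.7, with $\beta=\eta|b_l|/2$ and $\alpha$ a multiple of $\pi/2$.

Take $R\sim\Lambda^{1/2}$. The gain is $cK\Lambda^{1/4}$ and the cost is $O(KL^2\Lambda^{1/6})$. By (3.4), with high probability,
$$\sup_{\mathcal T(C\sigma)}H\ge\sup_AH+cK\Lambda^{1/4}.$$
On $\mathcal T(C\sigma)$ we have $\Delta=O(KL^{5/2}\Lambda^{1/6})$. By Proposition 3.5, a posterior draw satisfies $H(\mathbf t)\ge\sup_{\mathcal T(C\sigma)}H-o(K\Lambda^{1/4})$ with high probability. It therefore lies outside $A$. □

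*Proof of Corollary 3.4.* We work on the scale $\Phi$, with $\mathbf t,\mathbf t'\in\mathcal T(\sigma)$ as above. The cells of $\mathbf t'$ with length outside $[1/2,2]$ have number and total length $o(K)$. An interval $J$ contains at most $1+|J|+\int_J|\Theta'_{\mathbf t}-1|$ knots of $\mathbf t$. So only $o(K)$ knots of $\mathbf t$ lie in these cells. For any other knot of $\mathbf t$, its distance to $\mathbf t'$ and the distance of its offset to $0$ agree within a factor of two.

(i) By Theorem 3.3(i), there is $\eta_n\to0$ such that all but $o_P(K)$ knots of $\mathbf t$ are within $\eta_n$ of a knot of $\mathbf t'$. Averaging over $\mathbf t'$ gives
$$\sum_i\Pi(\text{no knot within }\eta_n\text{ of }t_i\mid Y^n)=o_P(K).$$
Discard the $t_i$ whose term exceeds a threshold tending slowly to zero, and those adjacent to a cell shorter than $1/2$. The intervals around the remaining knots have the required properties, after enlarging $\eta_n$ in the statement.

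(ii) It is enough to treat deterministic intervals. Let $\pi_j$ be the probability, over the sample and the draw, that the $j$th interval contains a knot. Then $\sum_j\pi_j^2$ is the expected number of intervals containing a knot from each of two draws based on independent samples. This is $o(K)$ by Theorem 3.3(ii). The Cauchy–Schwarz inequality gives $\sum_j\pi_j=o(K)$. □

## 4. Application to goodness-of-fit testing

Consider testing a parametric family $\{p_\theta:\theta\in\Theta\}$, with prior $\pi_0$, against the mixture prior of Section 3. The Bayes factor in favour of the parametric family is
$$B_n=Z_n^{-1}\int_\Theta e^{\mathcal L_n(p_\theta)}\,\pi_0(d\theta).$$
For triangular mixtures on a fixed partition and a curved null density, McVinish *et al.* (2005, Section 4.1) showed that $\log B_n$ exceeds some positive power of $n$. With a free partition we obtain its leading term exactly, and the order of the next term up to a power of $\log\log n$.

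**Theorem 4.1.** *Let the assumptions of Theorem 3.2 hold, with $p_0$ in the parametric family. Assume that $\pi_0$ gives mass at least $n^{-C}$ to*
$$\{\theta:\ P_0\log(p_0/p_\theta)\le1/n,\ \ P_0\log^2(p_0/p_\theta)\le1/n\},$$
*as it does in a regular model. Then, with high probability,*
$$cK(\log n)^{1/3}\le\frac{m+\gamma}{2m}K\log n-\log B_n\le CKL^2(\log n)^{1/3}.$$

*Proof.* The logarithm of $\int e^{\mathcal L_n(p_\theta)}\pi_0(d\theta)$ is $O_P(\log n)$. The upper bound follows from Markov's inequality. The lower bound follows by restricting the integral to the displayed set and using the inequalities of Jensen and Chebyshev. Thus
$$\log B_n=\frac{2m+1}{2m}K\Lambda-S_n+O_P(\log n),$$
and the result follows from (3.1) and (3.8). □

For triangular mixtures with a geometric prior on $k$, this gives
$$\frac{\log B_n}{n^{1/5}(\log n)^{4/5}}\longrightarrow\frac1{2\cdot144^{1/5}}\int_0^1\Big\{\frac{(p_0'')^2}{p_0}\Big\}^{1/5}\qquad\text{in probability.}$$
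The second term in Theorem 4.1 is the evidence that the alternative gains by fitting its knots to the noise. It grows faster than the number of parameters.

## 5. Discussion

Under the assumptions of Section 3, a posterior probability close to one for a knot in a short interval is not evidence of a change point there. The posterior has only $o(n^{1/(2m+1)})$ knots, so the data can distinguish different arrangements of them, and the posterior selects one. Many arrangements approximate $p_0$ almost equally well, and the noise decides between them. Theorem 3.3(ii) gives a reference distribution for checking this in practice. When a sample is split in half, the offsets between the two sets of knots should be close to uniform if the density satisfies (A).

The results have limits. Theorem 2.2 covers splines of every order and allows $p_0^{(m)}$ to have zeros. Irreproducibility and the exact constants have been proved only for $m\le2$, under (A), and with both the partition and the weights free. In particular, Section 3 does not cover the fixed-weight mixtures of Perron and Mengersen (2001). The powers of $\log\log n$ in Theorems 3.2 and 4.1 are not claimed to be sharp. Finally, the effects are governed by small powers of $\log n$, so the limits may be approached slowly.

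## 6. Appendix

Throughout, $\mu=\lceil\log n\rceil^{-3}$, and $S(\mathbf x)$ is the linear span of the $D=k+m-1$ components $h_i$.

### 6.1. Appendix 1: Prior mass and proof of Lemma 3.1

*An upper bound.* An affine function with end values $u,v$ on an interval of length $d$ has $L_1$ norm at least $d(|u|+|v|)/4$. Hence $\|\sum c_ih_i\|_1\ge\frac12\sum|c_i|$ for every partition; compare Lemma 3.4 of McVinish *et al.* (2005). Given $\mathbf x$, the weights with $\|p-p_0\|_1\le s$ thus lie in an $\ell_1$-ball of radius $4s$. For $s\le1/8$, it follows that
$$\Pi(k=j,\ \|p-p_0\|_1\le s)\le\pi(j)\,C^j(8s)^{j-1}.\tag{6.1}$$

*A lower bound.* A *box* $\mathcal V$ is a set of partitions with a common $k\le CK$, in which each knot ranges over its own interval. We require these intervals, and the gaps they leave in $[0,1]$, to have length at least $c\mu/K$. Since $j!\ge K^je^{-K}$, a box has uniform probability at least $(k-1)!\,(c\mu/K)^{k-1}\ge e^{-CKL}$.

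For $\mathbf x\in\mathcal V$, let $q_{\mathbf x}\in S(\mathbf x)$ be a density bounded below by a fixed positive constant. Its weights are at least $c\mu/K$. Add $s_i-s_{i-1}$ to the $i$th weight, where $s_0=s_D=0$ and $|s_i|\le c'\mu/\sqrt{nK}$. For small $c'$, the resulting densities satisfy $|p/q_{\mathbf x}-1|\le\sqrt{K/n}$. These weights have uniform probability
$$(D-1)!\,\big(2c'\mu/\sqrt{nK}\big)^{D-1}\ge K^{-mk}e^{-CKL}.$$

Let $\mathcal U$ be the set of all these mixtures. On $\mathcal U$ the prior density given $k$ is at least $e^{-CKL}$. Also $\pi(k)=K^{-\gamma k}e^{O(K)}$. By (3.1),
$$\Pi(\mathcal U)\ge e^{-\Lambda k-CKL},\qquad\log Z_n\ge\inf_{\mathbf x\in\mathcal V}\mathcal L_n(q_{\mathbf x})-\Lambda k-CKL .\tag{6.2}$$
The second inequality follows from Jensen's inequality for the uniform distribution of the $s_i$, which is symmetric, and from $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

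*The denominator.* Take the box $k=K$, $|x_i-i/K|\le1/(4K)$, and let $q_{\mathbf x}$ be a normalised interpolant of $p_0$. Then $\|p-p_0\|_\infty\le C\epsilon$ on $\mathcal U$. The prior average of $\log(p/p_0)$ over $\mathcal U$ is bounded by $C\epsilon$, and has $P_0$-mean at least $-C\epsilon^2$. The inequalities of Jensen and Hoeffding give
$$P_0^n(Z_n<e^{-C_0K\Lambda})\le e^{-cK\Lambda}.$$
A set therefore has expected posterior mass $O(e^{-cK\Lambda})$ if its prior mass is at most $e^{-(C_0+1)K\Lambda}$. The same holds if it can be tested against $p_0$ with both error probabilities below this bound.

*Tests.* Let $k\le j\le n$. Group the data into $n$ equal bins, and let $\bar h$ be the Hellinger distance between the binned versions of $p$ and $p_0$. We claim that $h^2(p,p_0)\le C\bar h^2+Cj/n$. Put $A=\|p_0\|_\infty$.

- A bin $B$ with $P(B)\ge4A/n$ contributes at most $P(B)+P_0(B)\le5(\sqrt{P(B)}-\sqrt{P_0(B)})^2$.
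- Any other bin containing a knot contributes at most $5A/n$.
- On the remaining bins $p\le8A$. Since $\min(p,8A)$ has variation $O(j)$, averaging over these bins moves $p$ and $p_0$ by $O(j/n)$ in $L_1$.

This proves the claim. The vector of bin probabilities is affine on each of at most $2j$ runs of indices. These vectors can therefore be covered by $n^{Cj}$ Hellinger balls of radius $n^{-1/2}$. A Hellinger ball of radius $s/2$ whose centre is at distance at least $s$ from the truth can be tested with errors $e^{-cns^2}$ (Ghosal *et al.* (2000), Section 7). Combining these tests, the set $\{k\le j,\ h(p,p_0)>s\}$ can be tested with errors $e^{-cns^2}$ whenever $ns^2\ge Cj\log n$.

*Conclusion.* The tail of $\pi$ excludes $k>CK\Lambda$. The tests then exclude $h(p,p_0)>C\epsilon\sqrt\Lambda$. Next, (6.1) with $s=C\epsilon\sqrt\Lambda$ excludes $k>MK$ for large $M$. A second use of the tests excludes $h(p,p_0)>M'\epsilon$ for large $M'$. □

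### 6.2. Appendix 2: Proof of Lemma 3.6

(a) Let $\bar W$ interpolate $W$ linearly on the grid of mesh $\mu$. With high probability,
$$\|W-\bar W\|_\infty\le C\sqrt{\mu\log(K/\mu)}\le C/\Lambda .$$
Let $\bar f$ be obtained by averaging $f$ over each grid interval. Then $\int f\,d\bar W=W(\bar f)$, and integration by parts gives $|W(f)-W(\bar f)|\le CK/\Lambda$.

Once the grid intervals containing the break points of $f$ are specified, $\bar f$ lies in a linear space of dimension $O(K)$. There are at most $e^{CKL}$ such spaces. The $\chi^2$ tail bound and a union bound give $|W(\bar f)|\le C\sqrt{KL}\,\|\bar f\|$ on all of them, with high probability. Finally, $\|\bar f\|\le\|f\|$.

(b) Let $J=\lceil\log_2\Lambda\rceil$. For $0\le j\le J$, cut $[0,K]$ into blocks of length $2^j$, the last possibly shorter. On a block starting at $u$, put $\rho_j(t)=b(t-u+\theta)$, where $\theta$ is the fractional part of $\Theta_{\mathbf t}(u)$ rounded to a multiple of $1/\Lambda$. As $\mathbf t$ varies, $\rho_j$ takes at most $\exp(CK2^{-j}L)$ values.

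On each block, the arguments of $b$ in $\rho_j$ and in $b(\Theta_{\mathbf t})$ differ modulo one by at most $1/\Lambda+\int_{\rm block}|\Theta'_{\mathbf t}-1|$. The function $b$ is bounded and has bounded variation over a period. Writing $s$ for the quantity in braces in (b), we obtain from (3.3)
$$\|\rho_{\mathbf t}-\rho_j\|^2\le C\{\mathcal E(\mathbf t)+2^jV(\mathbf t)+K/\Lambda\}\le C2^jKs .$$
By Gaussian tail bounds and a union bound, with high probability, for all $\mathbf t$ and all $j<J$,
$$|W(\rho_j-\rho_{j+1})|\le C\sqrt{K2^{-j}L}\,\|\rho_j-\rho_{j+1}\|\le CK\sqrt{Ls},\qquad|W(\rho_J)|\le CK\sqrt{L/\Lambda}.$$
Part (a) gives $|W(\rho_{\mathbf t}-\rho_0)|\le CK\sqrt{Ls}$. Adding these $O(L)$ terms proves (b). □

### 6.3. Appendix 3: Lemma 6.1

Put $\omega=\epsilon K^{-1/3}$. Given a partition, let $|g|_*$ be the maximum over the cells of the supremum of $|g|$ plus the variation of $g$ on the cell.

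**Lemma 6.1.** *Assume* (A). *Uniformly over $\mathbf t\in\mathcal T(M)$:*

(a) *For $m=2$, the values $v_i$ of $\rho_{\mathbf t}+\xi_{\mathbf t}$ at the $t_i$ satisfy $\max|v_i|\le C\max\delta_i^2$ and $\sum v_i^2\le CK$. For both values of $m$, $\rho_{\mathbf t}$ and $\xi_{\mathbf t}$ have total variation $O(K)$.*

(b) *$|r_{\mathbf t}|_*^2\le C\omega$, and $|\int u\,r_{\mathbf t}/p_0|\le C\omega\|u\|_1$ for $u\in S(\mathbf x)$ and for $u=p_0$.*

(c) *There is a density $q_{\mathbf x}\in S(\mathbf x)$ with $|q_{\mathbf x}-p_0-r_{\mathbf t}|_*\le C\omega$.*

*Proof.* (a) For $m=2$, $\rho_{\mathbf t}$ equals $\sqrt5\,\delta_i^2$ at both ends of the $i$th cell. Put $\delta_0=\delta_{k+1}=0$ and $\lambda_i=\delta_i/(\delta_i+\delta_{i+1})$. The normal equations for minimising $\|\xi_{\mathbf t}\|$ are
$$2v_i+\lambda_iv_{i-1}+(1-\lambda_i)v_{i+1}=3\sqrt5\,\{\lambda_i\delta_i^2+(1-\lambda_i)\delta_{i+1}^2\}.$$
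The off-diagonal part of this system has row sums one and column sums at most two. Its norm is therefore at most $1$ on $\ell_\infty$ and at most $\sqrt2$ on $\ell_2$. Both are less than $2$, so (a) follows from (3.3).

(b) Let $f=\rho_{\mathbf t}+\xi_{\mathbf t}$. By (3.3) and (a), $\|f\|_\infty\le CK^{m/(2m+1)}$ and $d_i\le CK^{-2m/(2m+1)}$. Hence
$$\epsilon^2\|f\|_\infty^2+\epsilon\|f\|_\infty d_i+d_i^{m+1}\le C\omega .\tag{6.3}$$
Since $f$ is a polynomial on each cell, the first claim follows.

Next, $\int u\,r_{\mathbf t}/p_0=\langle\tilde u,f\rangle$, where $\tilde u=\{ua/(p_0\Phi')\}\circ\Phi^{-1}$. Interpolate $\tilde u$ on the partition $\mathbf t$, by a step function if $m=1$ and by a continuous broken line if $m=2$. The interpolant is orthogonal to $\rho_{\mathbf t}$, and also to $\xi_{\mathbf t}$ by minimality. On the $i$th cell the interpolation error is at most $Cd_i(\epsilon/K)\sup|u|$, the supremum being over that cell. Since $\delta_i\le CKd_i$ and $\sum_id_i\sup|u|\le C\|u\|_1$, the second claim follows from (6.3).

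(c) Map the $i$th cells of $\mathbf x$ and $\mathbf t$ affinely onto $[0,1]$. In the norm of $C^1[0,1]$, the map $\Phi$ is then the identity up to $O(d_i)$, and $a$ is constant up to $O(\epsilon d_i)$. Also, $p_0$ equals its Taylor polynomial of degree $m$ up to $O(d_i^{m+1})$.

Since $f^{(m)}=\kappa_m^{-1/2}$ on each cell, the definition of $a$ makes the terms of degree $m$ in $p_0+r_{\mathbf t}$ cancel, up to $O(d_i^{m+1})$. By (6.3), $p_0+r_{\mathbf t}$ is within $C\omega$, in this norm, of a polynomial of degree less than $m$. For $m=2$ it is also continuous on $[0,1]$. Its interpolant in $S(\mathbf x)$ is therefore within $C\omega$ of it in $|\cdot|_*$. By (b) with $u=p_0$, the interpolant has integral $1+O(\omega)$. Adding a constant normalises it, and it is positive for large $n$. □

### 6.4. Appendix 4: Proof of Proposition 3.5

*Step 1: the likelihood at $q_{\mathbf x}$.* The estimates in this step are uniform over $\mathcal T(M+1)$. By the VC bound and the bounded differences inequality, with high probability $|\mathbb P_n-P_0|\le C\sqrt{K/n}$ on all unions of $O(K)$ intervals. Integrating by parts on each cell, we obtain for all $g$
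$$n|(\mathbb P_n-P_0)g|\le C\sqrt{nK}\,|g|_* .\tag{6.4}$$

Put $z=q_{\mathbf x}/p_0-1$ and $T(\mathbf x)=n\mathbb P_nz-\frac n2P_0z^2$. Then $P_0z=0$, $P_0z^2\le C\epsilon^2$ and $|z|_*^2\le C\omega$. The quantities $\sqrt{nK}\,\omega$, $n\epsilon\omega$ and $n\epsilon^2\sqrt\omega$ are all $o(K)$. A Taylor expansion, with (6.4) applied to $z^2$, gives
$$\mathcal L_n(q_{\mathbf x})=T(\mathbf x)+O(K).\tag{6.5}$$

Let $F_n$ and $F_0$ be the empirical and true distribution functions. By Komlós *et al.* (1975), the sample and a Brownian motion $W_1$ can be constructed so that, with high probability,
$$\sup_x\big|n(F_n-F_0)(x)-\sqrt n\,\{W_1(F_0(x))-F_0(x)W_1(1)\}\big|\le C\log n .$$
Since $na^2/p_0=\Lambda\Phi'/m$, the process
$$W(t)=\sqrt{mn/\Lambda}\int_0^{\Phi^{-1}(t)}\frac a{p_0}\,d(W_1\circ F_0)$$
is a standard Brownian motion on $[0,K]$.

The function $r_{\mathbf t}/p_0$ has total variation $O(K\sqrt\omega)$ and $P_0$-mean $O(\omega)$. Integration by parts, together with (6.4) applied to $z-r_{\mathbf t}/p_0$, gives
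$$n\mathbb P_nz=\sqrt{\Lambda/m}\;W(\rho_{\mathbf t}+\xi_{\mathbf t})+O(K).$$
Also $nP_0z^2=(\Lambda/m)\|\rho_{\mathbf t}+\xi_{\mathbf t}\|^2+O(K)$, and $\sqrt\Lambda\,|W(\xi_{\mathbf t})|\le C\Delta(\mathbf t)$ by Lemma 3.6(a). By (3.2),
$$T(\mathbf x)-\Lambda k+\frac{2m+1}{2m}K\Lambda=H(\mathbf t)+O(\Delta(\mathbf t)).\tag{6.6}$$

*Step 2: proof of* (a). Let $\mathbf t\in\mathcal T(M)$, and divide $[0,K]$ into grid intervals of length $\mu$. In each grid interval containing knots, delete all but the first and the last. Move the first to any point in the second fifth of the interval. Move the last, if it is different, to any point in the fourth fifth. The resulting partitions $\mathbf t'$ correspond to a box, and have $k'\le k$.

Each cell of $\mathbf t'$ either lies in one grid interval, or is a cell of $\mathbf t$ with its ends moved by at most $\mu$. Off the grid intervals containing knots, $\rho_{\mathbf t}$ changes by at most $C\mu(1+\delta_i)^{m-1}$ on the $i$th cell. Hence (3.3) gives
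$$\|\rho_{\mathbf t'}\|^2\le\|\rho_{\mathbf t}\|^2+C\mu K,\qquad\|\rho_{\mathbf t'}-\rho_{\mathbf t}\|^2\le C\mu K .$$
For $m=2$, construct a competitor for $\xi_{\mathbf t'}$ by keeping the values $v_i$ at the retained knots. A cell of length $\delta$ with end values $v,v'$ contributes
$$\tfrac13\delta\,\{(v-\sqrt5\delta^2)^2+(v-\sqrt5\delta^2)(v'-\sqrt5\delta^2)+(v'-\sqrt5\delta^2)^2\}$$
to its squared norm. This expression vanishes at $\delta=0$, and its derivative in $\delta$ is $O(v^2+v'^2+\delta^4)$. By Lemma 6.1(a), $\|\xi_{\mathbf t'}\|^2\le\|\xi_{\mathbf t}\|^2+C\mu K$.

Thus $\mathcal E(\mathbf t')\le\mathcal E(\mathbf t)+C\mu K$ and $\Delta(\mathbf t')\le C\Delta(\mathbf t)$. By Lemma 3.6(a), $H(\mathbf t')\ge H(\mathbf t)-CK$. Now (a) follows from (6.2), (6.5) and (6.6).

*Step 3: proof of* (b). Let $\mathcal B=\{k\le M_0K,\ h(p,p_0)\le M_0\epsilon\}$, where $M_0$ is the constant of Lemma 3.1. On the $i$th cell, the $m$th difference of $p-p_0$ with step $d_i/(m+1)$ has modulus at least $cd_i^m$, by (A). So $|p-p_0|\ge cd_i^m$ on a fraction at least $1/(m+1)$ of the cell, and
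$$h^2(p,p_0)\ge c\sum_id_i^{2m+1}.$$
Hence $\sum\delta_i^{2m+1}\le CK$ on $\mathcal B$. Taking the value zero at all the knots shows that $\|\xi_{\mathbf t}\|^2\le CK$. The partitions in $\mathcal B$ therefore lie in $\mathcal T(M)$ for large $M$.

Fix $p\in\mathcal B$, write $q=q_{\mathbf x}$, and put
$$\psi=\sqrt{K/n}\,\{\mathrm{sgn}(p-q)-P_0\,\mathrm{sgn}(p-q)\},\qquad y=z+\psi .$$
Then $\|y\|_\infty^2\le C\omega$ and $\|p-q\|_1\le C\epsilon$. By Lemma 6.1,
$$Py=P_0(zy)+\sqrt{K/n}\,\|p-q\|_1+O(\omega\epsilon),\qquad Py^2=P_0y^2+O(\omega\epsilon).$$
Expanding $e^{-y}$, and using $nP_0\psi^2\le K$, we find
$$\log E_0e^{\mathcal L_n(p)-n\mathbb P_ny}=n\log Pe^{-y}\le-\frac n2P_0z^2-\sqrt{nK}\,\|p-q\|_1+CK .$$
By (6.1) and (3.1), $\int_{\mathcal B}e^{\Lambda k}d\Pi\le e^{CKL}$. By (6.4), $|n\mathbb P_n\psi|\le CK$ for all $p\in\mathcal B$, with high probability. Fubini's theorem and Markov's inequality now give, with high probability,
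$$\int_{\mathcal B}\exp\big\{\mathcal L_n(p)-T(\mathbf x)+\Lambda k+\sqrt{nK}\,\|p-q_{\mathbf x}\|_1\big\}\,d\Pi(p)\le e^{CKL}.$$
The measure $e^{\mathcal L_n}d\Pi$ is $Z_n$ times the posterior. By Lemma 3.1 and a second use of Markov's inequality, a posterior draw satisfies, with high probability,
$$\log Z_n\le T(\mathbf x)-\Lambda k-\sqrt{nK}\,\|p-q_{\mathbf x}\|_1+CKL .$$
Together with (6.6) and Lemma 6.1(c), this proves (b). □
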